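# Rare Event Simulation for Discontinuous Random Variables when Ties Are Not Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The last particle algorithm estimates an extreme probability $p=\mathrm P[X>x]$ from the numbers of iterations of independent increasing random walks. If $X$ has atoms, this estimator is inconsistent, and the known corrections rely on detecting equal states. We determine what can be done from the numbers of iterations alone.

The only symmetric unbiased estimator is then crude Monte Carlo. Biased estimators are much better. If $p\ge e^{-T}$ and $\mathrm P[X>d\mid X\ge d]\ge\delta$ at every atom $d\le x$, the minimal number of walks for a fixed relative accuracy is
$$\tau^{\log_\rho\tau+O(1)},\qquad \tau=\frac{T}{\log T},\qquad \rho=\frac{1+\sqrt\delta}{1-\sqrt\delta},$$
for both the strict and the non-strict walk. If strict walks are run in batches of $k$, and each batch reports how many ties of each multiplicity it contains, the leading exponent is divided by $k$. Hence batches of size of order $\log\log(1/p)$ are necessary and sufficient for a cost polynomial in $\log(1/p)$. We also find the limit of the normalised minimax error with $T^a$ batches, which is a step function of $a$.

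**Mathematics Subject Classification.** 65C05, 62C20, 60G70, 41A10.

**Keywords.** Rare event simulation, multilevel splitting, last particle algorithm, records, minimax estimation, Poisson binomial distribution.

## Introduction

Many problems of reliability and counting reduce to estimating a very small probability $p=\mathrm P[X>x]$, where $X$ is the real output of a simulation. Crude Monte Carlo needs about $1/p$ samples. Splitting methods avoid this cost by sampling $X$ conditionally on exceeding higher and higher levels.

In the *increasing random walk*, each state is drawn from the law of $X$ conditioned to lie above the previous state. If $X$ is continuous, the number $M$ of states not exceeding $x$ is Poisson with mean $\log(1/p)$. The last particle algorithm [9, 22] and the TPA method [11] rest on this fact. They use one integer per walk, and $O(\log(1/p))$ walks give a fixed relative accuracy.

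If $X$ has atoms, "above" can be strict or non-strict, and in neither case is $M$ Poisson. Simonnet [19] found its law for the non-strict walk and corrected the estimator when there is a single initial atom. Walter [21] treated both walks with arbitrary atoms. He observed that the laws of $M$ do not suggest an unbiased estimator, and built such estimators from the *ties* among the states instead. The corrections known for adaptive multilevel splitting [2] and nested sampling [8, 17, 20] also detect ties, or break them during sampling.

This leaves a basic question: *are the ties really needed, and what does it cost to do without them?* The law of $M$ determines $p$, because $\mathrm P[M=0]=p$, so the question is quantitative. It arises when only the numbers of iterations are kept, when the states are stored with limited precision, and when many small independent runs are combined through their outputs. To our knowledge it has not been studied.

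We give three answers.

1. Every unbiased estimator based on the numbers of iterations has at least the variance of crude Monte Carlo (Theorem 1.5). This explains the obstacle met in [19, 21].
2. If bias is allowed and the atoms have bounded relative size, the optimal cost is quasi-polynomial in $\log(1/p)$. We determine it up to a polynomial factor, jointly in $p$, the accuracy, and the number of strict walks among which ties are counted (Theorem 1.10).
3. With a polynomial number of batches of fixed size, even $\log p$ cannot be estimated with vanishing relative error. We compute the limiting error exactly (Theorem 1.12).

The proofs borrow several ideas. The duality between polynomial approximation and moment matching comes from functional estimation [3, 13]. Extrapolating the logarithm of a real-rooted polynomial from its first coefficients is due to Barvinok [1], who assumes these coefficients known exactly. We compare sums of independent indicators through the expansion of Roos [15, 16], used for moment matching in [6]. Chebyshev configurations with equal power sums appear in the lower bounds of [7, 12].

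The closest statistical results concern learning a sum of indicators in total variation, or learning its parameters [5, 7]. A guarantee in total variation gives no relative accuracy on a probability smaller than the error. Here we estimate a probability whose event, with high probability, never occurs in the sample.

Section 1 gives the model, the estimator and the results. Section 2 contains examples. The proofs are in the Appendix.

## 1. Estimation from the numbers of iterations

### 1.1. The increasing random walks

Let $\mu^X$ be the law of $X$ and let $X_1\sim\mu^X$. The *strict* walk continues with $X_{n+1}\sim\mu^X(\cdot\mid X>X_n)$ and the *non-strict* walk with $X_{n+1}\sim\mu^X(\cdot\mid X\ge X_n)$. Both are stopped when they exceed a fixed threshold $x$ with $p=\mathrm P[X>x]>0$. Put $M=\operatorname{card}\{n\ge1: X_n\le x\}$. Let $D_x$ be the set of atoms of $X$ in $(-\infty,x]$, and define
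$$t=-\log p,\qquad \Delta_d=\frac{\mathrm P[X>d]}{\mathrm P[X\ge d]},\qquad \gamma=t+\sum_{d\in D_x}\log\Delta_d\ \ge 0 .$$
We use the following known facts.

**Proposition 1.1** ([18], [19], [21, Propositions 1.6 and 1.7]).

*(i) For the non-strict walk, $M$ is the sum of a Poisson variable with mean $\gamma$ and of geometric variables $G_d$, $d\in D_x$, all independent, with $\mathrm P[G_d=l]=\Delta_d(1-\Delta_d)^l$ for $l\ge0$.*

*(ii) For the strict walk, the states not exceeding $x$ consist of a Poisson process with diffuse intensity of total mass $\gamma$, and of each atom $d$ with probability $1-\Delta_d$, all independently.*

Conversely, every $\gamma\geq 0$ and every finite list of numbers $\Delta_d\in(0,1)$ come from some law. One places the atoms in order, then a continuous piece, then the remaining mass above $x$. The part below $x$ can be put in any prescribed interval.

**Definition 1.2** (Reports). We consider two observation schemes.

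- $(\mathrm{NS})$: a *report* is the count $Y_1=M$ of one non-strict walk. In this scheme we set $k=1$.
- $(\mathrm S_k)$: a batch of $k$ independent strict walks is generated. The *report* is $(Y_1,\dots,Y_k)$, where $Y_r$ is the number of values in $(-\infty,x]$ visited by exactly $r$ of the walks.

An *estimator* is a possibly randomised function of $N$ independent reports.

In $(\mathrm S_1)$ the report is the count of a strict walk. In general it is the histogram of the run-length encoding of [21]. It determines the number of iterations $\sum_r rY_r$ of the batch and Walter's unbiased estimator $\prod_r(1-r/k)^{Y_r}$. So $(\mathrm S_k)$ covers every way of combining these outputs over independent runs with $k$ particles.

By Proposition 1.1, a report is a sum of independent contributions. In $(\mathrm S_k)$ the continuous part adds a Poisson variable with mean $k\gamma$ to $Y_1$. An atom $d$ adds one to $Y_r$, where $r$ is binomial with parameters $k$ and $1-\Delta_d$, and adds nothing if $r=0$.

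**Definition 1.3** (Optimal number of reports). Fix $\delta\in(0,1)$. Let $\mathcal C(T,\delta)$ be the set of laws with $t\le T$ and $\Delta_d\ge\delta$ for all $d\in D_x$. In each scheme, $N^*(T,\varepsilon)$ is the smallest $N\ge1$ for which some estimator $\widehat p$ satisfies
$$\mathrm P\big[e^{-\varepsilon}p\le\widehat p\le e^{\varepsilon}p\big]\ge 3/4\quad\text{for every law in }\mathcal C(T,\delta).$$

When all the states are available, the variance formulas of [21] show that $O(T/\varepsilon^2)$ walks suffice for fixed $\delta$ and $\varepsilon\le1$.

**Remark 1.4.** Without a bound on the atoms, nothing improves on the order $e^T$ of crude Monte Carlo for fixed $k$ and $\varepsilon\le1$. In $(\mathrm S_k)$, compare a single atom with $\Delta=e^{-T}$ and a single atom with $\Delta=e^{3-T}$. In $(\mathrm{NS})$, take a single atom with $\Delta=e^{3-T}$ and compare $\gamma=0$ with $\gamma=3$. In both cases the values of $t$ differ by $3$, while the reports are within $3ke^{3-T}$ in total variation.

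From now on $C\ge2$ denotes a constant that depends only on $\delta$ and may change from line to line.

### 1.2. Unbiased estimators

The event $M=0$ means that the first draw exceeds $x$. Given $N$ independent counts, the crude Monte Carlo estimator is therefore $\widehat p_{\rm MC}=N^{-1}\sum_{i}\mathbf 1_{M^i=0}$.

**Theorem 1.5.** *Consider $(\mathrm{NS})$ or $(\mathrm S_1)$, and let $0\le T_0<T$. Suppose that $\psi(M^1,\dots,M^N)$ is integrable with mean $p$ under every law in $\mathcal C(T,\delta)$ with $t>T_0$. Then the average of $\psi$ over the permutations of its arguments equals $\widehat p_{\rm MC}$. In particular,*
$$\operatorname{var}[\psi]\ge p(1-p)/N ,$$
*and for $N\ge2$ no function of the total number of iterations is unbiased.*

This holds for every $\delta<1$. Requiring exact unbiasedness in the presence of arbitrarily small atoms thus removes the whole benefit of splitting, even at continuous laws.

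### 1.3. Probability estimator

One parametrisation covers both walks. Put
$$\theta_d=1-\Delta_d,\quad b=1-\delta\quad\text{in }(\mathrm S_k),\qquad\qquad \theta_d=1-\frac1{\Delta_d},\quad b=1-\frac1\delta\quad\text{in }(\mathrm{NS}).$$
For a law in $\mathcal C(T,\delta)$, all the $\theta_d$ lie in the closed interval $I$ with endpoints $0$ and $b$. Define a positive measure $\nu$ on $I$, its moments $s_l$ for $l\ge1$, and a function $\phi$ by
$$\nu(f)=\gamma f(0)+\sum_{d\in D_x}|\theta_d|f(\theta_d),\qquad s_l=\nu(y^{l-1}),\qquad \phi(y)=\frac{-\log(1-y)}{y}=\int_0^1\frac{dv}{1-vy}.$$
For $y\in I$ and $v\in[0,1]$ we have $\delta\le1-vy\le1/\delta$, so $\phi\ge\delta$ on $I$. Therefore
$$t=\nu(\phi),\qquad \nu(1)\le T/\delta. \tag{1}$$
We will replace $\phi$ by a polynomial and estimate the moments.

Let $V_n$ be the Chebyshev polynomial of $I$, given on $I$ by $V_n(y)=\cos(n\arccos(2y/b-1))$. With $\rho=(1+\sqrt\delta)/(1-\sqrt\delta)$, both schemes give $|2/b-1|=(\rho+\rho^{-1})/2$. Hence
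$$|V_n(1)|=(\rho^n+\rho^{-n})/2. \tag{2}$$
This is why the two walks will have the same complexity.

**Lemma 1.6** (Approximation). *For $n\ge1$, the function*
$$Q_n(y)=\int_0^1\Big(1-\frac{V_n(y)}{V_n(1/v)}\Big)\frac{dv}{1-vy}$$
*is a polynomial $\sum_{l=1}^n q_{n,l}\,y^{l-1}$. It satisfies*
$$\max_I|\phi-Q_n|\le\frac{2}{\delta^2 n\rho^{n}},\qquad \sum_{l=1}^n|q_{n,l}|\le C^n .$$

To estimate the moments, associate with a report the polynomial in $u\in\mathbb C^k$
$$Z(u)=\prod_{r=1}^k\big(1+\ell_r(u)\big)^{Y_r},\qquad \ell_r(u)=\sum_{i=1}^r u_i\binom ri\Big/\binom ki .$$
For $k=1$ this is $(1+u)^M$. If $r$ is binomial with parameters $k$ and $\theta$, then $\binom ri/\binom ki$ has mean $\theta^i$. So Proposition 1.1 gives, for $\|u\|_1<\delta$,
$$G(u):=\mathrm E[Z(u)]=e^{\gamma u_1}\prod_{d\in D_x}\Big(1+\sum_{i=1}^ku_i\theta_d^{\,i}\Big)^{\pm1}, \tag{3}$$
with exponent $+1$ in $(\mathrm S_k)$ and $-1$ in $(\mathrm{NS})$. On this domain $G$ is analytic and has no zero. Differentiating its logarithm gives
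$$s_{qk+i}=\frac{(-1)^q}{q!}\,\partial_{u_i}\partial_{u_k}^q\log G(0),\qquad q\ge0,\quad 1\le i\le k. \tag{4}$$

Let $\widehat G$ be the average of $Z$ over the $N$ reports. It is a polynomial with $\widehat G(0)=1$. Define $\widehat s_l$ by (4) with $\widehat G$ in place of $G$. For $k=1$ these are rescaled empirical factorial cumulants: $\widehat s_1$ is the empirical mean, and $\widehat s_2$ is the empirical mean minus the empirical variance.

**Lemma 1.7** (Estimation of the moments). *Let $j$ be an integer with $1\le j\le T$, and let $N\ge C^{jk}$. For every law in $\mathcal C(T,\delta)$, with probability at least $3/4$,*
$$\max_{1\le l\le jk}|\widehat s_l-s_l|\le C^{jk}\,(T/j)^{j/2}N^{-1/2}.$$

**Definition 1.8** (Extrapolated estimator). The estimator of order $n$ is
$$\widehat p_n=\exp\Big(-\sum_{l=1}^nq_{n,l}\,\widehat s_l\Big).$$

It requires $\delta$, but no knowledge of the number or positions of the atoms. If $n=k$ and $Q_n$ is replaced by the Taylor polynomial of $\phi$, its logarithm reduces to the average over batches of the harmonic sums used in [8]. Orders $n>k$ use the fluctuations between batches to recover information about ties of higher multiplicity than a batch can show.

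### 1.4. Optimal number of random walks

A *block* is a vector $\boldsymbol\theta\in I^h$. Each of its non-zero entries describes an atom. Its contribution to $t$ is
$$t(\boldsymbol\theta)=\sum_{i=1}^h|\log(1-\theta_i)|\le h\log(1/\delta).$$
Write $H(P,P')^2=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$ for the squared Hellinger distance. The next lemma says that two blocks with the same first power sums are hard to distinguish inside a long walk.

**Lemma 1.9** (Nearly indistinguishable laws). *Let $0\le n<h$, and let $\boldsymbol\theta,\boldsymbol\theta'\in I^h$ satisfy $\sum_i\theta_i^l=\sum_i(\theta_i')^l$ for $1\le l\le n$. In $(\mathrm S_k)$ put $K=1$. In $(\mathrm{NS})$ assume that $\beta:=\max_i|\theta_i|>\max_i|\theta'_i|$, and put $K=\prod_i(1-|\theta_i'|/\beta)^{-1}$.*

*For every $\lambda>0$ and every integer $R\ge1$, there are two laws with all $\Delta_d\ge\delta$ and*
$$t=t_0+R\,t(\boldsymbol\theta),\qquad t'=t_0+R\,t(\boldsymbol\theta'),\qquad 0\le t_0\le\lambda,$$
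*whose reports have distributions $P,P'$ satisfying*
$$H(P,P')^2\le K\,C^{h+k}R^2\,(h/\lambda)^{\lfloor n/k\rfloor+1}.$$

Together with Lemmas 1.6 and 1.7, this gives the main result.

**Theorem 1.10.** *Let $0<\varepsilon\le1$, and let $m$ be the smallest positive integer with $m\rho^m\ge T/\varepsilon$. Assume $m\le T$. In $(\mathrm{NS})$, and in $(\mathrm S_k)$ for every $k\ge1$,*
$$C^{-m}\Big(\frac Tm\Big)^{m/k}\le N^*(T,\varepsilon)\le C^{m}\Big(\frac Tm\Big)^{m/k},$$
*where $C$ depends only on $\delta$. For $k\le m$ the upper bound is attained by $\widehat p_n$ with $n=m+O(1)$.*

The factor $C^m$ is polynomial in $T/\varepsilon$, so the theorem determines $N^*$ up to a polynomial factor.

**Corollary 1.11.** *Fix $\delta$ and $\varepsilon\in(0,1]$, and put $\tau=T/\log T$. As $T\to\infty$, uniformly in $k$,*
$$N^*(T,\varepsilon)=\tau^{\frac1k\log_\rho\tau+O(1)} .$$
*In particular, with batches of size $k=k(T)$, the number $N^*$ is bounded by a polynomial in $T$ if and only if $\liminf k/\log T>0$.*

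For comparison, the unbiased estimator of one batch has relative variance at least $p^{-1/k}-1$ [21, Proposition 1.12]. Averaging polynomially many copies makes this small only if $k$ is at least of order $T/\log T$. The best use of the reports needs exponentially smaller batches.

There is also a difference between the two walks. The *pure Poisson correction* [21, Theorem 1.13] uses the ties inside one non-strict walk to produce a Poisson variable with mean $t$. A strict walk has no internal ties. By Corollary 1.11, no randomised function of its count can have this Poisson law for every $\mu^X$ in the class when $T$ is large. The same holds for the report of a batch of any fixed size.

Finally we describe what a polynomial budget can achieve. Put
$$\varepsilon^*(T,N)=\inf\{\varepsilon>0: N^*(T,\varepsilon)\le N\},\qquad \eta_n=\min_{\deg Q<n}\ \max_I\,\Big|\frac Q\phi-1\Big| .$$

**Theorem 1.12.** *The sequence $(\eta_n)_{n\ge1}$ is positive and decreases strictly to $0$. Fix $\delta$, $k$ and a non-integer $a>0$. In both schemes,*
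$$\lim_{T\to\infty}\frac{\varepsilon^*(T,\lceil T^a\rceil)}{T}=\frac{\eta_n}{1+\eta_n},\qquad n=k(\lfloor a\rfloor+2).$$

For instance, $T^{1.01}$ and $T^{1.99}$ reports give the same worst-case error on $\log p$ to first order. The error drops each time $a$ crosses an integer.

## 2. Examples

### 2.1. Discrete random variables

The lower bound of Theorem 1.10 uses the zeros of $V_h-1$ and of $V_h+1$ as blocks. Take the non-strict walk with $\delta=1/9$, so that $\rho=2$, and take $h=3$. The blocks are $(-8,-2,-2)$ and $(0,-6,-6)$. They correspond to the lists of ratios
$$\Delta=(1/9,\,1/3,\,1/3)\qquad\text{and}\qquad\Delta=(1/7,\,1/7).$$
Repeat each list ten times. For both resulting discrete laws, $M$ has mean $120$ and variance $840$. The probabilities are $81^{-10}\approx8.2\times10^{-20}$ and $49^{-10}\approx1.3\times10^{-17}$. Thus, at the order of magnitude of the satisfiability example of [21], the exact mean and variance of the count leave $p$ undetermined by a factor of more than $150$.

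### 2.2. States stored with finite precision

Suppose that the walks are simulated exactly, but that each state $y\le x$ is stored as an independent draw from a Markov kernel $W(y,\cdot)$.

**Proposition 2.1.** *Assume that $y\mapsto W(y,\cdot)$ is continuous in total variation at some $x_0<x$. Then the bounds of Theorem 1.10 and the limit of Theorem 1.12 hold, with $k=1$, for estimators that use all the stored states of $N$ strict, or $N$ non-strict, walks.*

The assumption covers rounding to a grid, however fine, and adding a noise with a density, however small. In the worst case, approximate states therefore do not improve on the rates obtained from counts. This does not apply if the sampler itself works with the rounded variable. The stored states are then exact, and the estimators of [21] can be used.

### 2.3. Sums of independent indicators

In $(\mathrm S_1)$, the laws constructed in Lemma 1.9 have $\gamma=0$ and finitely many atoms. The results can therefore be read without reference to splitting.

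Let $M$ be a finite sum of independent indicators with unknown means at most $1-\delta$, and suppose that $\mathrm P[M=0]\ge e^{-T}$. Then $\tau^{\log_\rho\tau+O(1)}$ samples of $M$ are necessary and sufficient to estimate $\mathrm P[M=0]$ within a factor $2$.

The number of points of a Hermitian determinantal process in a compact set is a sum of independent indicators, whose means are the eigenvalues of the restricted kernel [10]. When these eigenvalues are at most $1-\delta$, the estimator $\widehat p_n$ gives the hole probability of the set from observed numbers of points, with the same sample size.

## 3. Conclusion

For a discontinuous random variable, the ties between states are what makes the cost of splitting polynomial in $\log(1/p)$. With the numbers of iterations alone, unbiased estimation is no better than crude Monte Carlo, and the optimal biased estimator has quasi-polynomial cost. For strict walks, counting ties among of order $\log\log(1/p)$ walks at a time is exactly what restores a polynomial cost.

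These are worst-case results under exact conditional sampling. The hard laws have of order $\log(1/p)$ atoms, and we have not optimised the constant $C$. Our lower bound for $k\ge2$ also uses the fact that a report forgets the order in which the ties occur. We do not know whether the ordered run-length encodings of batches of bounded size allow a polynomial cost.

## Appendix

### Proof of Theorem 1.5

Let $\chi$ be the symmetrisation of $\psi$ minus $\widehat p_{\rm MC}$. It is a symmetric function on $\mathbb N^N$ with mean zero under all the laws considered. Fix $n\ge0$. Choose $h>n$ so large that the open set
$$\Big\{\Delta\in(\delta,1)^h:\ T_0<-\sum_i\log\Delta_i<T\Big\}$$
is not empty, and consider the laws with these ratios and $\gamma=0$.

By Proposition 1.1, $\mathrm P[M=y]=p\,g_y(z)$. In $(\mathrm S_1)$, $g_y$ is the elementary symmetric polynomial of degree $y$ and $z_i=1/\Delta_i-1$. In $(\mathrm{NS})$, $g_y$ is the complete homogeneous symmetric polynomial of degree $y$ and $z_i=1-\Delta_i$. Hence
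$$\sum_{y\in\mathbb N^N}\chi(y)\,g_{y_1}(z)\cdots g_{y_N}(z)=0$$
on a non-empty open set $\Omega\subset(0,\infty)^h$, with absolute convergence.

Fix $z^0\in\Omega$. The $g_y$ have non-negative coefficients, so the left side is a power series that converges absolutely on the polydisc $|z_i|<z_i^0$. It vanishes on a non-empty real open subset of this polydisc, so all its coefficients vanish. Its part of degree $n$ gives
$$\sum_{y_1+\dots+y_N=n}\chi(y)\,g_{y_1}\cdots g_{y_N}=0 .$$
We have $g_0=1$, and $g_1,\dots,g_n$ are algebraically independent in $h\ge n$ variables [14, Section I.2]. Products indexed by different multisets $\{y_1,\dots,y_N\}$ are therefore linearly independent. Since $\chi$ is symmetric and $n$ is arbitrary, $\chi=0$.

Symmetrisation does not increase the variance, which gives the bound. Finally, $\widehat p_{\rm MC}$ takes different values at $(2,0,0,\dots)$ and $(1,1,0,\dots)$, so it is not a function of the sum. ∎

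### Proof of Lemma 1.6

Let $0<v\le1$. Every zero $\zeta$ of $V_n$ lies in $I$, so $0<1-\zeta\le1/\delta$ and
$$\frac{1/v-\zeta}{1-\zeta}\ge1+\delta\Big(\frac1v-1\Big)\ge v^{-\delta}.$$
Multiplying over the zeros gives $|V_n(1/v)|\ge v^{-\delta n}|V_n(1)|\ge1$.

The bracket in the definition of $Q_n$ vanishes at $y=1/v$. So the integrand is a polynomial in $y$ of degree less than $n$, and it is bounded by $2/\delta$ on $I$. The same then holds for $Q_n$. By (2), for $y\in I$,
$$|\phi(y)-Q_n(y)|\le\frac1\delta\int_0^1\frac{dv}{|V_n(1/v)|}\le\frac{2\rho^{-n}}{\delta(\delta n+1)}\le\frac{2}{\delta^2n\rho^n}.$$
The coefficients of $Q_n$ in the basis $V_0,\dots,V_{n-1}$ are Fourier cosine coefficients, hence at most $4/\delta$ in absolute value. By the three-term recurrence, the absolute values of the monomial coefficients of $V_l$ sum to at most $C^l$. This proves the last bound. ∎

### Proof of Lemma 1.7

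We first show that, for $\|u\|_1\le\delta/6$,
$$\frac{\mathrm E[|Z(u)|^2]}{|G(u)|^2}\le\exp\big(2\delta^{-2}T\|u\|_1^2\big). \tag{5}$$
The variable $Z(u)$ is a product of independent factors $\xi$, so the left side is the product of the ratios $\mathrm E[|\xi|^2]/|\mathrm E[\xi]|^2$. With infinitely many atoms this follows by domination with the integrable variable $(1+\delta/6)^{2\sum_r Y_r}$. There are three kinds of factors.

- The continuous part has ratio $\exp(\gamma|u_1|^2/k)$.
- An atom in $(\mathrm S_k)$ gives $\xi=1+\ell_r(u)$, with $r$ binomial and $\ell_0=0$. We have $|\ell_r(u)|\le\|u\|_1r/k$, so $\mathrm E[|\ell_r(u)|^2]\le(1-\Delta_d)\|u\|_1^2$ and $|\mathrm E[\xi]|\ge5/6$. The ratio is at most $1+2(1-\Delta_d)\|u\|_1^2$.
- An atom in $(\mathrm{NS})$, with $\alpha=|\theta_d|\le1/\delta$, has ratio
$$\frac{|1-\alpha u|^2}{1-2\alpha\operatorname{Re}u-\alpha|u|^2}=1+\frac{\alpha(1+\alpha)|u|^2}{1-2\alpha\operatorname{Re}u-\alpha|u|^2}\le1+2\delta^{-2}(1-\Delta_d)|u|^2 .$$

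Since $1-\Delta_d\le-\log\Delta_d$, this proves (5).

Put $\kappa=\frac{\delta}{12k}\sqrt{j/T}$ and $F=\widehat G/G-1$, with Taylor coefficients $F_{\mathbf i}$, $\mathbf i\in\mathbb N^k$. On the torus $|u_1|=\dots=|u_k|=2\kappa$, inequality (5) gives $\mathrm E[|F(u)|^2]\le e^j/N$. By Parseval's identity and Markov's inequality, with probability at least $3/4$,
$$\sum_{\mathbf i}|F_{\mathbf i}|^2(2\kappa)^{2|\mathbf i|}\le4e^j/N .$$
On this event, the Cauchy–Schwarz inequality gives, on the closed polydisc of radius $\kappa$,
$$|F|\le A:=2\,(4/3)^{k/2}e^{j/2}N^{-1/2}.$$
If $N\ge C^{jk}$, then $A\le1/2$. So $\log\widehat G-\log G=\log(1+F)$ is analytic on this polydisc and bounded by $2A$. For $q+1\le j$, formula (4) and Cauchy's estimate yield
$$|\widehat s_{qk+i}-s_{qk+i}|\le(q+1)\,2A\,\kappa^{-q-1}\le2jA\,(12k/\delta)^j\,(T/j)^{j/2}.$$
Since $k^j\le2^{jk}$, the lemma follows. ∎

### Proof of Lemma 1.9

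Put $j=\lfloor n/k\rfloor+1$, so that $j\le h$ and $jk\le h+k$. Let $B$ and $B'$ be the laws of the contributions of the two blocks to a report. We will construct a common background, which contributes $t_0\le\lambda$ to $t$ and has report law $\Pi$, such that
$$H(\Pi*B,\Pi*B')^2\le K\,C^{h+k}(h/\lambda)^j. \tag{6}$$
The two laws of the lemma consist of this background and $R$ copies of one block. Convolution does not increase $H$. Replacing the blocks one at a time and using the triangle inequality gives $H(P,P')\le R\,H(\Pi*B,\Pi*B')$. So it suffices to prove (6).

For a signed measure $\sigma$ carried by the support of a probability $\mu$, write $\|\sigma\|_\mu^2=\sum_y\sigma(y)^2/\mu(y)$. By the Cauchy–Schwarz inequality, $\|\sigma*\mu'\|_{\mu*\mu'}\le\|\sigma\|_\mu$ for every probability $\mu'$. We also use the pointwise bound $(\sqrt{\mu}-\sqrt{\mu'})^2\le(\mu-\mu')^2/\mu$.

**The scheme $(\mathrm{NS})$.** Take a continuous background with $\gamma=\lambda$, so that $\Pi=\Pi_\lambda$ is the Poisson law with mean $\lambda$. Since $H^2\le2$ and $K\geq 1$, we may assume $\lambda\ge h$.

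Write generating functions in the variable $w=z-1$. Those of $B$ and $B'$ are $1/D$ and $1/D'$, where $D(w)=\prod_i(1+\theta_iw)$ and $D'(w)=\prod_i(1+\theta'_iw)$. By Newton's identities,
$$D'-D=\sum_{l=n+1}^hc_lw^l,\qquad\sum_l|c_l|\le2\delta^{-h}.$$
The signed measure $\partial_\lambda^l\Pi_\lambda$ has generating function $w^le^{\lambda w}$. The identity $1/D-1/D'=(D'-D)/(DD')$ therefore gives
$$\Pi*B-\Pi*B'=\sum_{l=n+1}^hc_l\,(\partial_\lambda^l\Pi_\lambda)*B*B' .$$
Differentiating the identity $\sum_y\Pi_{\lambda+v}(y)\Pi_{\lambda+v'}(y)/\Pi_\lambda(y)=e^{vv'/\lambda}$ at $v=v'=0$ shows that $\|\partial_\lambda^l\Pi_\lambda\|_\Pi^2=l!/\lambda^l$. This is at most $(h/\lambda)^l$ for $l\le h$. Hence
$$\|\Pi*B-\Pi*B'\|_{\Pi*B*B'}\le2\delta^{-h}(h/\lambda)^{(n+1)/2}.$$

It remains to change the reference measure. The law $B$ has a geometric convolution factor with mean $\beta$, so $B(y-l)\le(1+1/\beta)^lB(y)$. Consequently
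$$B*B'(y)\le B(y)\sum_lB'(l)(1+1/\beta)^l=\frac{B(y)}{D'(1/\beta)}=K\,B(y).$$
Thus $\Pi*B*B'\le K\,\Pi*B$, and
$$H(\Pi*B,\Pi*B')^2\le\|\Pi*B-\Pi*B'\|^2_{\Pi*B}\le4K\delta^{-2h}(h/\lambda)^{n+1}.$$
This is (6).

**The scheme $(\mathrm S_k)$.** Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb N^k$, and let $e_0=0$. The contribution of an atom with parameter $\theta$ has law
$$f_\theta(e_r)=\binom kr\theta^r(1-\theta)^{k-r},\qquad0\le r\le k.$$
Put $\pi=f_b$ and $\omega=\min(\delta,1-\delta)^k$, so that $\pi(e_r)\ge\omega$ for every $r$. Let $L=h+\lfloor\lambda/\log(1/\delta)\rfloor$. The background consists of $L-h$ atoms with $\Delta=\delta$. Thus $t_0\le\lambda$ and $\Pi=\pi^{*(L-h)}$. We claim that
$$H(\Pi*B,\Pi*B')^2\le8k\,24^h\Big(\frac h{L\omega}\Big)^j. \tag{7}$$
This implies (6), because $L\ge\lambda/\log(1/\delta)$ and $\omega^{-j}\le C^{h+k}$. If $L\omega<4h$, the right side of (7) exceeds $2$. So assume $L\omega\ge4h$.

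*Step 1: cancellation.* Put $\sigma_i=f_{\theta_i}-\pi$. This measure has mass zero, and $\|\sigma_i\|_\pi^2\le1/\omega$. For $S\subset\{1,\dots,h\}$, let $\sigma_S$ be the convolution of the $\sigma_i$ with $i\in S$. Then
$$\Pi*B=\sum_{l=0}^h\ \sum_{|S|=l}\sigma_S*\pi^{*(L-l)} .$$
At each point of $\mathbb N^k$, the inner sum is a symmetric polynomial in $\boldsymbol\theta$ of degree at most $lk$. For $l<j$ we have $lk\le n$, so this polynomial is a function of the first $n$ power sums. These terms therefore cancel in $\Pi*B-\Pi*B'$.

*Step 2: the remaining terms.* Let $\xi_1,\dots,\xi_L$ be independent with law $\pi$, and let $S=\{i_1<\dots<i_l\}$. For each subset $J=\{j_1<\dots<j_l\}$ of $\{1,\dots,L\}$, put
$$U_J=\prod_{q=1}^l\frac{\sigma_{i_q}(\xi_{j_q})}{\pi(\xi_{j_q})}.$$
The $U_J$ are orthogonal, and $\mathrm E[U_J^2]\le\omega^{-l}$. For every $J$, the conditional mean of $U_J$ given $\sum_i\xi_i$ is the density of $\sigma_S*\pi^{*(L-l)}$ with respect to $\pi^{*L}$. Averaging over $J$ and applying Jensen's inequality gives
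$$\|\sigma_S*\pi^{*(L-l)}\|^2_{\pi^{*L}}\le\omega^{-l}\binom Ll^{-1}\le\Big(\frac h{L\omega}\Big)^l .$$
There are at most $2^h$ sets $S$ for each block, so
$$\|\Pi*B-\Pi*B'\|^2_{\pi^{*L}}\le4^{h+1}\Big(\frac h{L\omega}\Big)^j. \tag{8}$$

*Step 3: change of reference measure.* For $y$ in the support of $\pi^{*L}$, put $y_0=L-\sum_{r\ge1}y_r$. Call $y$ *good* if $y_r\ge L\pi(e_r)/2$ for all $0\le r\le k$.

Given $\sum_i\xi_i=y$, the variables $\xi_1,\dots,\xi_h$ are draws without replacement from an urn with $y_r$ copies of $e_r$. If $y$ is good, they equal $e_{r_1},\dots,e_{r_h}$ with probability at least $\prod_i\big((y_{r_i}-h)/L\big)\ge\prod_i\big(\pi(e_{r_i})/4\big)$. Therefore
$$\frac{\Pi*B(y)}{\pi^{*L}(y)}=\mathrm E\Big[\prod_{i=1}^h\frac{f_{\theta_i}(\xi_i)}{\pi(\xi_i)}\ \Big|\ \sum_{i=1}^L\xi_i=y\Big]\ge4^{-h}.$$
By (8), the good points contribute at most $4\cdot16^h(h/(L\omega))^j$ to $H^2$.

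Under either $\Pi*B$ or $\Pi*B'$, the variable $y_r$ dominates a binomial variable with mean $(L-h)\pi(e_r)\ge\frac34L\pi(e_r)$. By Chernoff's bound, the points that are not good have probability at most $(k+1)e^{-L\omega/24}$ under each law. Since $e^{-v}\le(j/v)^j$ for $v>0$, and $j\le h$, they contribute at most $2(k+1)24^h(h/(L\omega))^j$ to $H^2$. Adding the two contributions proves (7). ∎

### Proof of Theorem 1.10

Both $T$ and $1/\varepsilon$ are at most $m\rho^m\le(2\rho)^m$. Any power of them with an exponent depending only on $\delta$ can thus be absorbed into $C^m$. We use this repeatedly.

**Upper bound.** Suppose first that $k\le m$. Choose an integer $c_0\ge1$, depending only on $\delta$, with $\rho^{c_0}\ge4\delta^{-3}$. Put $n=m+c_0$. By (1) and Lemma 1.6,
$$|t-\nu(Q_n)|\le\frac{2T}{\delta^3n\rho^n}\le\frac\varepsilon2 .$$
Put $j=\lceil n/k\rceil$ and $T'=(1+c_0)T$. Then $j\le T'$ and $jk\le(2+c_0)m$. Apply Lemma 1.7 with $T'$ in place of $T$. If $N\ge C^m$, then with probability at least $3/4$,
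$$|\log\widehat p_n+\nu(Q_n)|\le C^m(T'/j)^{j/2}N^{-1/2}.$$
So $N^*\le C^m\varepsilon^{-2}(T'/j)^j$. Since $m/k\le j\le m/k+c_0+1$,
$$(T'/j)^j\le\big((1+c_0)k\big)^j(T/m)^j\le C^m(T/m)^{m/k}.$$
This proves the upper bound for $k\le m$.

Now let $k>m$. Given the multiplicities of the visited values, the sets of walks that visit them are independent and uniform. We can therefore simulate the report of the first $m$ walks of a batch, by replacing each multiplicity with an independent hypergeometric variable. The case $k=m$ then gives $N^*\le C^m$.

**Lower bound.** Suppose that two laws in $\mathcal C(T,\delta)$ satisfy $|t-t'|>2\varepsilon$. A successful estimator forces the total variation distance between $P^{\otimes N}$ and $P'^{\otimes N}$ to be at least $1/2$. This distance is at most $\sqrt N\,H(P,P')$, so
$$N^*(T,\varepsilon)\ge\frac1{4H(P,P')^2}. \tag{9}$$

Put $\Lambda=\log(1/\delta)$. Choose an integer $c_1\ge1$, depending only on $\delta$, with $\rho^{c_1-1}\ge4\Lambda$. If $k>m$, or $m\le c_1$, or $T/m<2\Lambda$, then $(T/m)^{m/k}\le C^m$, and the bound follows from $N^*\ge1$. Assume that none of these holds, and put
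$$h=m-c_1,\qquad\lambda=\frac T2,\qquad R=\Big\lfloor\frac T{2h\Lambda}\Big\rfloor\ge\frac T{4m\Lambda}.$$

Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ list the zeros of $V_h-1$ and $V_h+1$, with multiplicity. All these zeros lie in $I$. The two polynomials differ only in their constant terms, so the power sums agree up to order $h-1$.

In $(\mathrm{NS})$, the equality $V_h(b)=1$ shows that $\beta=|b|>\max_i|\theta_i'|$. The leading coefficient of $V_h$ is $2^{2h-1}b^{-h}$, so
$$K^{-1}=\prod_i(1-\theta_i'/b)=\frac{V_h(b)+1}{2^{2h-1}}=4^{1-h}.$$
In both schemes, (2) gives
$$|t(\boldsymbol\theta)-t(\boldsymbol\theta')|=\log\frac{|V_h(1)|+1}{|V_h(1)|-1}=2\log\frac{1+\rho^{-h}}{1-\rho^{-h}}\ge4\rho^{-h}.$$

The two laws of Lemma 1.9 belong to $\mathcal C(T,\delta)$, because $\lambda+Rh\Lambda\le T$. Since $m\ge2$ is minimal, $m\rho^m<2\rho T/\varepsilon$. Hence
$$|t-t'|\ge4R\rho^{-h}\ge\frac{T\rho^{c_1}}{\Lambda\,m\rho^m}>2\varepsilon .$$
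The exponent in Lemma 1.9 is $j=\lceil h/k\rceil$, which satisfies $m/k-c_1\le j\le m$. As $K$ and $R$ are at most $C^m$, we obtain
$$H(P,P')^2\le C^m(m/T)^{j}\le C^m(m/T)^{m/k}.$$
Inequality (9) completes the proof. ∎

### Proof of Corollary 1.11

For fixed $\varepsilon$ and $\delta$, we have $m=\log_\rho\tau+O(1)$ and $\log(T/m)=\log\tau+O(1)$. Theorem 1.10 then gives $\log N^*=(\log\tau)^2/(k\log\rho)+O(\log\tau)$, uniformly in $k$. ∎

### Proof of Theorem 1.12

The functions $y^l/\phi(y)$, $0\le l<n$, form a Haar system on $I$. Let $Q$ attain $\eta_n$. By the alternation theorem [4, Chapter 3], there are points $y_0<\dots<y_n$ in $I$ at which $1-Q/\phi$ takes the values $\eta_n$ and $-\eta_n$ alternately.

The integral formula for $\phi$ shows that all its derivatives are positive on $I$. So $\phi$ is not a polynomial, and $\eta_n>0$. If $\eta_{n+1}=\eta_n$, then $Q$ is also optimal for $n+1$, and $\phi-Q$ has at least $n+1$ zeros. Rolle's theorem then gives a zero of $\phi^{(n)}$, which is impossible. Finally, $\eta_n\to0$ by Lemma 1.6.

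Now put $j=\lfloor a\rfloor+2$, $n=jk$, $\eta=\eta_n$ and $N=\lceil T^a\rceil$.

**Upper bound.** Write $Q=\sum_{l=1}^nq_ly^{l-1}$ and $\widehat\nu=\sum_lq_l\widehat s_l$. By Lemma 1.7, with probability at least $3/4$,
$$|\widehat\nu-\nu(Q)|=O(T^{(j-a)/2})=o(T),$$
uniformly over $\mathcal C(T,\delta)$. By (1), $(1-\eta)t\le\nu(Q)\le(1+\eta)t$. Hence $\nu(Q)/(1+\eta)$ lies in $[t-2\eta T/(1+\eta),\,t]$. On the above event, the estimator $(\widehat\nu+\eta T)/(1+\eta)$ of $t$ has error at most $\eta T/(1+\eta)+o(T)$.

**Lower bound.** Put $c_i=\prod_{l\ne i}(y_i-y_l)^{-1}$. These numbers alternate in sign, and $\sum_ic_iy_i^l=0$ for $0\le l<n$. By the choice of the $y_i$, the ratio
$$\eta':=\Big|\sum_ic_i\phi(y_i)\Big|\Big/\sum_i|c_i|\phi(y_i)$$
equals $\eta$. Move the $y_i$ slightly to distinct non-zero rational points of $I$, and recompute the $c_i$. Then $\eta'$ is as close to $\eta$ as we wish. Multiply the $c_i$ by a common positive integer so that all the numbers $|c_i/y_i|$ are integers.

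Let $\boldsymbol\theta$ contain $|c_i/y_i|$ copies of $y_i$ for each $i$ with $c_i>0$. Define $\boldsymbol\theta'$ in the same way from the indices with $c_i<0$. Pad both with zeros to a common length $h>n$. The $y_i$ all have the same sign, so the power sums of orders $1,\dots,n$ agree. The blocks share no non-zero entry, so the extra hypothesis of Lemma 1.9 in $(\mathrm{NS})$ holds after exchanging them if necessary.

The contributions of the two blocks to $t$ are $\sum_{c_i>0}|c_i|\phi(y_i)$ and $\sum_{c_i<0}|c_i|\phi(y_i)$. If $t_+$ denotes the larger one, their difference is $2\eta't_+/(1+\eta')$.

Fix $\alpha\in(0,1)$, and apply Lemma 1.9 with $\lambda=\alpha T$ and $R=\lfloor(1-\alpha)T/t_+\rfloor$. Both laws belong to $\mathcal C(T,\delta)$. Since the blocks do not depend on $T$,
$$N\,H(P,P')^2=O(T^{a+2-(j+1)})=O(T^{a-\lfloor a\rfloor-1})\to0 .$$
Inequality (9) holds for every $\varepsilon>0$, so $\varepsilon^*(T,N)\ge|t-t'|/2$ for large $T$. Thus
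$$\liminf_{T\to\infty}\frac{\varepsilon^*(T,N)}T\ge(1-\alpha)\frac{\eta'}{1+\eta'} .$$
Let $\alpha\to0$ and $\eta'\to\eta$. ∎

### Proof of Proposition 2.1

The stored states determine the counts, so the upper bounds remain valid.

Each lower bound compares two laws specified only through $\gamma$ and finitely many ratios $\Delta_d$. Realise both with all their mass below $x$ inside an interval $J$ around $x_0$. Replacing every stored state by an independent draw from $W(x_0,\cdot)$ changes the law of the data, in total variation, by at most
$$N\,\mathrm E[M]\,\sup_{y\in J}d_{\rm TV}\big(W(y,\cdot),W(x_0,\cdot)\big).$$
This tends to $0$ as $J$ shrinks, while the laws of the counts do not change. The modified data can be simulated from the counts. A successful estimator therefore again forces the two laws of the $N$ counts to be at total variation distance at least $1/2$. So (9) still holds, and both lower bounds follow. ∎
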